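# Public Coins Undo Memory Shrinkage in Bias Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A time-invariant machine with $m$ states can resolve only about $\sqrt m$ values of the bias of a coin. Jain and Tyagi showed that locating the odds in $[a,a2^\alpha]$ within a factor $2^{\pm\delta}$ takes order $\alpha/\delta^2$ states, although about $\alpha/(2\delta)$ answers suffice. We show that the missing memory is recovered if the decoder, who reads the state once and never sees the samples, knows the i.i.d. random coins used by the machine. For a fixed error probability $\epsilon<1/2$ and $\delta\to0$, the least number of states is then $(1-\epsilon+o(1))\alpha/(2\delta)$, provided that $\alpha\ge\sqrt\delta\log^{20}(1/\delta)$. Even an encoder that is told the bias needs this many. Shorter intervals meet a new barrier: with public coins, two log-odds at distance $\delta$ can be distinguished using $O(1/\sqrt\delta)$ states, and this is optimal up to a factor of order $\sqrt{\log(1/\delta)}$. For all $\alpha\ge2\delta$, the public-coin memory-complexity is $\log(\alpha/\delta+1/\sqrt\delta)+O(\log\log(1/\delta))$ bits.**

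## I. Introduction

When a finite-state machine estimates the bias of a coin, where does half of its memory go? An estimate with accuracy $\delta$ can be written with about $\log(1/\delta)$ bits. Yet Leighton and Rivest [8] showed that a time-invariant machine needs twice as many bits to compute it. Jain and Tyagi [7] named this phenomenon *memory shrinkage*. They showed that order $\alpha/\delta^2$ states are needed when the log-odds lie in an interval of length $\alpha$, and attained this bound with a *Gaussian counter*. For $\alpha$ of order $\delta$, it reduces to the $1/\delta$ bound of Hellman and Cover [6] for testing.

These results allow the machine to be randomized, but require the estimate to be a function of its state alone. Consider instead a memory-limited sensor that draws its random bits from a source shared with a base station, such as a public beacon. At an arbitrary time, the base station reads the state of the sensor. It can then use the shared bits to interpret that state. The machine is of exactly the same kind as before: it is time-invariant, has no clock, and receives i.i.d. random bits that are independent of the data.

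We show that this small change removes the shrinkage. Unless the interval is very short, the number of states needed is asymptotically the number of answers needed, including the constant. In testing, the Hellman–Cover bound drops to its square root. Between these regimes, at $\alpha=\sqrt\delta$, the number of states drops from order $\delta^{-3/2}$ to $\delta^{-1/2+o(1)}$. We also prove that no further polynomial improvement is possible with public coins.

The gain comes from sharing a subroutine. To run a $w$-state subroutine while remembering one of $M$ values ordinarily takes $Mw$ states. We repeatedly shift the remembered value by a public random amount, and call the subroutine only when the result is zero. There is then nothing to remember during the call, so $M+w$ states suffice, and the decoder can undo the shifts. For the lower bound, we run two copies of the machine with the same public coins and apply the Markov chain tree theorem of [8] to the pair.

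Finite-memory inference is surveyed in [3]. Private randomness is known not to improve the order of the mean squared error in bias estimation [2]. A free clock is much more powerful, since it allows any two biases to be distinguished with a constant number of states [5]. Our lower bound shows that i.i.d. public coins cannot replace a clock. The closest construction to ours is that of Wu, Wang, and Deng [10], who use a public clock and a known horizon to attain accuracy $\delta$ with $O(1/\delta)$ states. We adopt their schedule of modular counts at decreasing frequencies, in which the counter shrinks as the stored label grows. Shared randomness is known to help in distributed testing [1], and has been combined with a free clock in streaming entropy estimation [9]. Moving a register past one special position is the idea behind Černý's automaton [4], and running two copies in a common environment is a standard second moment device. We know of no earlier treatment of the public-coin problem considered here.

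The next section gives the model and the results. Section III proves the lower bounds, and Section IV constructs the estimators. We close with the gaps that remain.

## II. Formulation and main results

Let $X_1,X_2,\ldots$ be i.i.d. $\mathtt{Ber}(p)$, and let $\theta=p/(1-p)$. As in [7], it is known that $\theta\in[a,a2^\alpha]$. We work with
$$y=\log(\theta/a)\in[0,\alpha],$$
where $\log$ is to the base 2.

### A. Public-coin estimators

The *public coins* $U_1,U_2,\ldots$ are i.i.d. on a finite set and independent of the samples. Their distribution is chosen by the designer. An *$m$-state public-coin machine* consists of an initial distribution on $[m]$ and transition probability matrices $T_{x,u}$. At time $t$, it moves from state $M_{t-1}=i$ to state $M_t=j$ with probability $T_{X_t,U_t}(i,j)$. A *public-coin estimator* is such a machine together with a decoder that declares
$$\hat y_t=g_t(M_t,U^t),\qquad U^t=(U_1,\ldots,U_t).$$
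Its long-run probability of error at $y$ is
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb P_y\left(|\hat y_t-y|\ge\delta\right).$$
Let $m^*(\epsilon,\alpha,\delta)$ be the least $m$ for which this can be made at most $\epsilon$ for all $y\in[0,\alpha]$. We suppress $a$, since all our bounds are uniform in it.

The process $M_t$ is that of an ordinary randomized machine with matrices $\mathbb E[T_{0,U}]$ and $\mathbb E[T_{1,U}]$. The model of [7] is recovered when the decoder uses only $M_t$. We do not charge for the decoder's record of the coins, which is independent of the samples.

### B. Memory-complexity with public coins

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. For $\delta\le1/64$ and $\alpha\ge2\delta$,*
$$m^*(\epsilon,\alpha,\delta)\ge\max\left\{\frac{(1-\epsilon)\alpha}{2\delta},\ \sqrt{\frac{1-2\epsilon}{2\delta\log(1/\delta)}}\right\}. \tag{1}$$
*As $\delta\to0$, uniformly in $a>0$ and $\alpha\ge2\delta$,*
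$$m^*(\epsilon,\alpha,\delta)\le(1-\epsilon+o(1))\frac{\alpha}{2\delta}+O\left(\frac{\log^{19}(1/\delta)}{\sqrt\delta}\right). \tag{2}$$

In particular, for fixed $\epsilon$ and all $\alpha\ge2\delta$,
$$\log m^*(\epsilon,\alpha,\delta)=\log\left(\frac\alpha\delta+\frac1{\sqrt\delta}\right)+O\left(\log\log\frac1\delta\right).$$
When $\alpha\ge\sqrt\delta\log^{20}(1/\delta)$, the bounds agree asymptotically and $m^*\sim(1-\epsilon)\alpha/(2\delta)$. This covers every fixed interval. We have not optimized the power of the logarithm.

The second term in (1) comes from a bound on the sensitivity of every public-coin machine. Let $\mathrm P_{t,y}$ be the joint distribution of $(M_t,U^t)$, which is defined for all real $y$.

**Theorem 2** (Sensitivity bound)**.** *For every $m$-state public-coin machine and all $y_0,y_1\in\mathbb R$,*
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}d_{\rm TV}(\mathrm P_{t,y_0},\mathrm P_{t,y_1})\le m^2\log(8m)\,|y_1-y_0|.$$

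For the state alone, the corresponding factor has order $m$ [6]. The next result shows that the square is necessary.

**Theorem 3** (Testing)**.** *For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. If $y_1-y_0=\delta\in(0,1]$, then some public-coin estimator with at most $C_\epsilon/\sqrt\delta$ states decides between $y_0$ and $y_1$ with long-run error at most $\epsilon$ under each.*

*Remark 1.* The marginal distribution of $M_t$ remains subject to the bounds of [7]. The additional information lies in its conditional distribution given $U^t$.

## III. The sensitivity bound and lower bounds

Fix an $m$-state public-coin machine. Let $\mu_{t,y}\in\mathbb R^m$ be the conditional distribution of $M_t$ given $U^t$.

Run two copies of the machine, with parameters $y$ and $y'$ and biases $p$ and $p'$. They share the public coins and are otherwise independent. Since the coins are i.i.d., the pair $(M_t,M_t')$ is a time-homogeneous Markov chain on $m^2$ states, with transition matrix
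$$\sum_{x,x'\in\{0,1\}}p^x(1-p)^{1-x}\,(p')^{x'}(1-p')^{1-x'}\ \mathbb E[T_{x,U}\otimes T_{x',U}]. \tag{3}$$
The copies are independent given $U^t$, so $\mathbb P(M_t=M'_t)=\mathbb E\langle\mu_{t,y},\mu_{t,y'}\rangle$. Hence the limit
$$R(y,y')=\lim_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\langle\mu_{t,y},\mu_{t,y'}\rangle \tag{4}$$
exists and lies in $[0,1]$. Put $\rho=1/m^2$.

**Lemma 4.** *For all real $y,y'$ and all integers $j\ge0$,*
$$\left|\partial_y^j\partial_{y'}^jR(y,y')\right|\le2\left(j!/\rho^j\right)^2.$$

*Proof.* We use the Markov chain tree theorem [8] in its form for chains that need not be irreducible. Consider the spanning forests of the transition graph that are directed towards their roots, with one root in each closed communicating class and no other roots. Give each forest the product of its transition probabilities as its weight. The theorem states that the long-run average probability of moving from $s$ to $s'$ is the fraction of the total weight carried by forests in which the root of $s$ is $s'$.

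The transition graph of (3) does not depend on $(y,y')$. All its forests have the same number of edges, which is less than $m^2$. Each entry of (3) is $(1-p)(1-p')$ times a polynomial in $(\theta,\theta')$ with nonnegative coefficients and degree at most one in each variable. Therefore $R=F/G$, where both $F$ and $G$ have the form
$$\sum_{i,i'=0}^{m^2}c_{ii'}\,2^{(i-m^2/2)y+(i'-m^2/2)y'},\qquad c_{ii'}\ge0.$$

Now let $y,y'$ be complex, with imaginary parts of absolute value at most $\rho$. Every nonzero term has argument at most $\ln2<\pi/3$ in absolute value. Thus
$$|G(y,y')|\ge\tfrac12G(\Re y,\Re y'),\qquad |F(y,y')|\le F(\Re y,\Re y').$$
It follows that $R$ is analytic and bounded by 2 on this region. Cauchy's estimate in each variable completes the proof. □

Lemma 4 controls $\mu_{t,y}$ in $\ell_2$, and passing directly to $\ell_1$ would lose a factor $\sqrt m$. Interpolation reduces this loss to a logarithm. Write $\Delta_\eta f(y)=f(y+\eta)-f(y)$.

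**Lemma 5.** *Suppose that $f:\mathbb R\to[-1,1]$ satisfies*
$$|\Delta_\eta^jf(y)|\le\sqrt{2m}\;j!\,(\eta/\rho)^j \tag{5}$$
*for all $y\in\mathbb R$, $\eta>0$, and $j\ge1$. Then $f$ is Lipschitz with constant $e\,m^2\ln(8m)$.*

*Proof.* The case $j=1$ shows that $f$ is continuous. Convolution with a smooth, compactly supported probability density preserves the hypotheses, so we may assume that $f$ is smooth. Letting $\eta\to0$ gives $|f^{(j)}|\le\sqrt{2m}\,j!/\rho^j$.

By its Taylor series, $f$ extends analytically to $|\Im y|<\rho$. On $|\Im y|\le\rho/2$ it is bounded by $2\sqrt{2m}=e^A$, where $A=\frac12\ln(8m)\ge1$. Since $|f|\le1$ on the real axis, the three-lines theorem gives
$$|f(y)|\le e^{2A|\Im y|/\rho},\qquad|\Im y|\le\rho/2.$$
In particular, $|f|\le e$ on each disc of radius $\rho/(2A)$ with a real center. Cauchy's estimate yields $|f'|\le2eA/\rho$ on the real axis. □

*Proof of Theorem 2.* Let $h_t\in[-1,1]^m$ be the vector of signs of $\mu_{t,y_1}-\mu_{t,y_0}$. It is a function of $U^t$. Define
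$$f_n(y)=\frac1n\sum_{t\le n}\mathbb E\langle h_t,\mu_{t,y}\rangle\in[-1,1].$$
The average in the theorem equals $\frac12(f_n(y_1)-f_n(y_0))$. Pass to a subsequence attaining its limit superior. By Tychonoff's theorem, this subsequence has a cluster point $f$ in the topology of pointwise convergence.

For finitely many real numbers $c_i$ and $z_i$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_ic_if_n(z_i)\Big|^2\le\frac mn\sum_{t\le n}\mathbb E\Big\|\sum_ic_i\mu_{t,z_i}\Big\|_2^2.$$
Using (4), we obtain
$$\Big|\sum_ic_if(z_i)\Big|^2\le m\sum_{i,i'}c_ic_{i'}R(z_i,z_{i'}).$$
Choose the $c_i$ and $z_i$ so that the sum on the left is $\Delta^j_\eta f(y)$. The sum on the right is then the $j$th difference of $R$ in each of its variables. It equals $\eta^{2j}$ times an average of $\partial_y^j\partial_{y'}^jR$, so Lemma 4 gives (5). By Lemma 5,
$$\tfrac12\big(f(y_1)-f(y_0)\big)\le\tfrac e2\,m^2\ln(8m)\,|y_1-y_0|.$$
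The theorem follows since $\frac e2\ln2<1$. □

*Proof of (1).* Given $t$ and $U^t$, the decoder has at most $m$ possible answers. The points within $\delta$ of them have total length at most $2\delta m$. As the law of $U^t$ does not depend on $y$,
$$\int_0^\alpha\mathbb P_y(|\hat y_t-y|<\delta)\,dy\le2\delta m.$$
Averaging over $t$ and applying Fatou's lemma gives $(1-\epsilon)\alpha\le2\delta m$.

Next, no answer is correct for both $y=0$ and $y=2\delta$. Theorem 2 therefore gives
$$1-2\epsilon\le2\delta\,m^2\log(8m).$$
If $m\le\delta^{-1/2}$, then $\log(8m)\le\log(1/\delta)$, and the second bound in (1) follows. If $m>\delta^{-1/2}$, that bound is immediate. □

## IV. The estimators

### A. From procedures to machines

We first describe our estimators in an idealized form, in which the public coins wait for the machine.

A *subroutine* is a finite-state machine that starts in a fixed state, reads samples, may use private randomness, and halts almost surely with an output. A *procedure* is a finite-state machine that starts in a public random state and receives i.i.d. public *instructions* from a finite set. Each instruction either moves it directly to a new state or starts a subroutine, whose output determines the new state. The next instruction is issued only after the subroutine halts.

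The states of the subroutines count among the states of the procedure. Thus, remembering a value during a call requires a separate copy of the subroutine for each possible value.

The decoder sees the initial state, the instructions so far, and the current state. We say that the procedure *settles* if, after some number $N_0$ of instructions, no further calls are made and the decoder's answer stays fixed. Here $N_0$ must be almost surely finite, with a law that does not depend on $y$.

**Lemma 6.** *Suppose that a procedure settles, and that its final answer is wrong with probability at most $\epsilon'$ for every $y$ in a compact set. Then, for each $\epsilon>\epsilon'$, there is a public-coin estimator with the same states and long-run error at most $\epsilon$ on that set.*

*Proof.* With probability $\xi$, the coin $U_t$ orders a restart and names a fresh initial state. Otherwise, it carries a fresh instruction with probability $\tau$ and is blank with probability $1-\tau$.

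On a blank, a running subroutine takes one step, and the machine is idle if no subroutine is running. An instruction that arrives during a call is ignored. The decoder applies its original rule to what has been announced since the latest restart, and answers arbitrarily when that rule is undefined.

Let $\eta=(\epsilon-\epsilon')/5$, and consider the run after a restart, conditioned on no further restart. Make the following choices in order.

1. Choose $n_1$ with $\mathbb P(N_0>n_1)\le\eta$.
2. Choose $n_2$ so that, except with probability $\eta$, each of the first $n_1$ calls of the procedure takes at most $n_2$ steps. This can be done uniformly in $y$, since the nonzero transition probabilities are bounded below on a compact set.
3. Choose $\tau>0$ with $\tau n_1n_2\le\eta$. Except with probability $\eta$, none of the first $n_1$ instructions is then followed by another within $n_2$ steps.
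4. Choose $n_3$ so that, except with probability $\eta$, at least $n_1+1$ instructions arrive within $n_3$ steps.

Outside these four exceptional events, the machine reproduces the procedure, and the decoder gives the final answer from step $n_3$ onwards. Finally, choose $\xi>0$ with $\xi n_3\le\eta$. At time $t$, the latest restart exists and is at least $n_3$ steps old, except with probability $\eta+(1-\xi)^t$. The error at time $t$ is therefore at most $\epsilon+(1-\xi)^t$. □

### B. Measuring one digit with a shared subroutine

A procedure may consist of several *stages*, run one after another. Each instruction then has an independent component for every stage, and the machine reads the component for its current stage. In our stages, the ending time is determined by the instructions, so the decoder knows it.

The next lemma is the main step. In its state count, the size $w$ of the subroutine is added to the size of the register, whereas ordinarily the two would be multiplied.

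**Lemma 7.** *Let $k\ge10$, $k\le b\le k^2$, and $K\ge1$ be integers, and let $0<\ell\le1$. Suppose that a $w$-state subroutine outputs a $\mathtt{Ber}(q)$ bit. There is a stage with at most*
$$k^4\left(2k^8K/\ell+w\right)$$
*states that turns a label $s\in\mathbb Z_K$ into a label $s'\in\mathbb Z_{Kb}$, with the following properties.*

*(i) From $s'$ and the instructions, the decoder recovers $s$ and a set $\mathcal S\subset\mathbb R$.*

*(ii) With probability at least $1-9/k^2$, we have $q\in\mathcal S$, and the intersection of $\mathcal S$ with any interval of length $\ell$ lies in an interval of length $(1+8/k)\ell/b$.*

*Proof.* Set
$$M=\lceil k^8/\ell\rceil,\qquad B=k^4,\qquad\bar N=\frac{KM^2}{(1+4/k)\ell}.$$
The stage has a register in $\mathbb Z_K\times\mathbb Z_M$, initially $(s,0)$, and a timer in $\{0,\ldots,B-1\}$, initially 0. There are two kinds of instruction.

* With probability $B/(B+\bar N)$, the instruction is *advance*, which increments the timer. The $B$th advance ends the stage.
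* Otherwise, it is a *shift* by a uniformly random element of $\mathbb Z_K\times\mathbb Z_M$, which is added to the register. If the result is $(0,0)$, the subroutine is called, and its output bit is written into the second coordinate.

Only the timer has to be remembered during a call. Hence the stage has $B(KM+w)$ states, which is within the stated bound. If the final register is $(\tilde s,c)$, with coordinates represented by least nonnegative residues, the new label is
$$s'=\tilde s+Kd,\qquad d=\lfloor bc/M\rfloor.$$

Let $N$ be the number of shifts and $(\Phi_1,\Phi_2)$ their sum. The decoder knows both. It reads $\tilde s$ and $d$ from $s'$, and recovers $s=\tilde s-\Phi_1$. If $H$ is the number of calls that returned 1, then
$$c=H+\Phi_2\pmod M.$$
Put $\Lambda=KM^2/N$ and define
$$\mathcal S=\left\{q':\ \frac{q'}\Lambda+\frac{\Phi_2}M\in\left[\frac db-\frac1{bk},\ \frac{d+1}b+\frac1{bk}\right]+\mathbb Z\right\},$$
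with $\mathcal S$ empty if $N=0$. This proves (i).

The variable $N$ is negative binomial, with mean $\bar N\ge B$ and variance $\bar N+\bar N^2/B\le2\bar N^2/B$. By Chebyshev's inequality, $|N/\bar N-1|\le1/(2k)$ except with probability $8/k^2$. In that case,
$$(1+3/k)\ell\le\Lambda\le(1+5/k)\ell. \tag{6}$$

Each shift makes the register uniform and independent of the past. Thus, given $N$ and averaging over the values of the shifts, $H$ is binomial with parameters $N$ and $q/(KM)$. When (6) holds,
$$\mathbb E[H/M\mid N]=q/\Lambda,\qquad\operatorname{Var}(H/M\mid N)\le\frac1{\Lambda M}\le k^{-8}.$$
Since $1/(bk)\ge k^{-3}$, we have $|H/M-q/\Lambda|\le1/(bk)$ except with probability $k^{-2}$. This inequality implies $q\in\mathcal S$.

Finally, $\mathcal S$ is a $\Lambda$-periodic union of intervals. Under (6), each has length
$$\Lambda(1+2/k)/b\le(1+8/k)\ell/b,$$
and the gaps between them have length at least $\Lambda(1-2/k)>\ell$. An interval of length $\ell$ therefore meets at most one of them. This proves (ii). □

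*Proof of Theorem 3.* Let $r=\lceil\delta^{-1/2}\rceil$, $\theta_0=a2^{y_0}$, and $c=\min\{1,1/\theta_0\}$. The subroutine is a walk started at 0. On heads it moves up with probability $c$, and on tails it moves down with probability $c\theta_0$. It halts at $\pm r$, and outputs 1 if it halts at $r$. By the gambler's ruin formula, this has probability
$$q(y)=\frac1{1+2^{-r(y-y_0)}}.$$
The function $1/(1+2^{-t})$ is concave for $t\ge0$ and increases by $0.3$ on $[0,2]$. Since $r\delta\le2$,
$$\ell:=q(y_1)-q(y_0)\ge0.15\,r\delta\ge\sqrt\delta/7.$$

Choose $k\ge10$ with $9/k^2<\epsilon$. Run one stage of Lemma 7 with $K=1$ and $b=k$, and then retain its label. On the event in (ii), the set $\mathcal S$ contains the true one of $q(y_0),q(y_1)$ and not the other, because $(1+8/k)\ell/k<\ell$. This procedure settles and has $O(k^{12}/\sqrt\delta)$ states. Lemma 6 completes the proof. □

### C. The Gaussian counter as an amplifier

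For estimation, we need a subroutine that magnifies small changes in $y$ throughout $[0,\alpha]$. We obtain one from the Gaussian counter of [7]. From now on, $\epsilon$ is fixed, $\delta$ is sufficiently small, and
$$k=\lceil\log(1/\delta)\rceil,\qquad\sigma=\frac1{k^6\sqrt\delta},\qquad V=\sigma^2k^4.$$
In particular, $\sigma\ge1$ and $k^4\le V\le2^k$. For an *offset* $v\in\{0,\ldots,k-1\}$, write
$$z=\sigma y+v/k,\qquad u=z-\lfloor z\rfloor.$$
Then $\lfloor z\rfloor\in\{0,\ldots,J-1\}$, where $J=\lfloor\sigma\alpha\rfloor+2$.

**Lemma 8.** *For each offset $v$ there are two subroutines, each with at most $w=\lfloor V\alpha+2\sigma k^3\rfloor+1$ states, that behave as follows whenever $y\in[0,\alpha]$ and $u\in[1/k,1-1/k]$.*

*(i) The first outputs a $\mathtt{Ber}(q)$ bit with $|q-u|\le\delta^2$.*

*(ii) The second outputs an element of $\{0,\ldots,J-1\}$ that equals $\lfloor z\rfloor$ with probability at least $1-\delta^2$.*

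*Proof.* Take a counter on the integers in $[-\sigma k^3,V\alpha+\sigma k^3]$, with weights $a_i=a^{-i}2^{-i^2/(2V)}$. On heads it moves from $i$ to $i+1$ with probability $c\,a_{i+1}/a_i$, and on tails it moves down with probability $c$. Here $c>0$ is small enough to make these valid probabilities, and moves out of the range are suppressed. By detailed balance, the stationary distribution is
$$\pi_y(i)\propto a_i\theta^i\propto\phi(i-\lambda),\qquad\phi(t)=2^{-t^2/(2V)},\quad\lambda=Vy.$$
Let $I\sim\pi_y$ and $Z=\sigma I/V+v/k$.

The window $W=\{i\in\mathbb Z:|i-\lambda|<\sigma k^3\}$ lies in the state space, and $\sum_{i\in W}\phi(i-\lambda)\ge1/2$. If $I\in W$, then $|Z-z|<1/k$, so
$$\lfloor Z\rfloor=\lfloor z\rfloor,\qquad Z-\lfloor Z\rfloor=u+\frac\sigma V(I-\lambda). \tag{7}$$
For $|t|\ge\sigma k^3$ we have $\phi(t)\le2^{-k^2/4}\,2^{-t^2/(4V)}$. Therefore,
$$\sum_{i\in\mathbb Z\setminus W}(1+|i-\lambda|)\,\phi(i-\lambda)\le O(V)\,2^{-k^2/4}=2^{-\Omega(k^2)}. \tag{8}$$

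Put $\beta^2=V/\ln2$. The Poisson summation formula gives
$$\sum_{i\in\mathbb Z}\phi(i-\lambda)=\beta\sqrt{2\pi}\sum_{n\in\mathbb Z}e^{-2\pi^2\beta^2n^2}\cos(2\pi n\lambda).$$
Differentiating in $\lambda$ removes the term $n=0$ and yields
$$\Big|\sum_{i\in\mathbb Z}(i-\lambda)\phi(i-\lambda)\Big|=O\big(\beta^3e^{-2\pi^2\beta^2}\big)\le2^{-\Omega(k^2)}. \tag{9}$$
By (7)–(9), both $\mathbb P(\lfloor Z\rfloor\ne\lfloor z\rfloor)$ and $|\mathbb E[Z-\lfloor Z\rfloor]-u|$ are at most $2^{-\Omega(k^2)}\le\delta^2/2$. The implied constants are absolute.

To obtain a subroutine, start the counter at 0 and halt it with probability $\gamma$ at each step. The counter is finite and irreducible, and its transitions depend continuously on $y$. Hence the law of the halting state tends to $\pi_y$ as $\gamma\to0$, uniformly on $[0,\alpha]$. Choose $\gamma$ to make the total variation distance at most $\delta^2/2$, and compute $Z$ from the halting state. The first subroutine outputs 1 with probability $Z-\lfloor Z\rfloor$. The second outputs $\lfloor Z\rfloor$, clipped to $\{0,\ldots,J-1\}$. □

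### D. Proof of the upper bound

We now prove (2). The procedure measures the digits of $q$, from least to most significant, and then appends $\lfloor z\rfloor$.

*Choice of radices.* Put
$$\kappa=1+8/k,\qquad\ell_0=1-\epsilon+4/k\le1,\qquad\ell_*=2\sigma\delta(1-1/k).$$
Let $L\ge2$ be the least integer with $\kappa\ell_0(\kappa/k)^{L-1}\le k^2\ell_*$. Define
$$b_i=k\ \ (i<L),\qquad b_L=\lceil\kappa\ell_{L-1}/\ell_*\rceil,\qquad\ell_i=\kappa\ell_{i-1}/b_i\ \ (1\le i\le L).$$
Minimality of $L$ gives $\ell_{L-1}>k\ell_*$. Thus
$$k\le b_L\le k^2,\qquad(1-1/k)\ell_*\le\ell_L\le\ell_*.$$
Since $\ell_*\ge\delta\ge2^{-k}$, we have $L=O(k/\log k)$, and so $\kappa^L=1+o(1)$. Let
$$K_i=b_{i+1}\cdots b_L=\kappa^{L-i}\ell_i/\ell_L,\qquad0\le i\le L.$$
Then $K_L=1$ and
$$K_0=\frac{1-\epsilon+o(1)}{2\sigma\delta}. \tag{10}$$

*The procedure.* The public initial state contains a uniformly random offset $v$. For $i=L,L-1,\ldots,1$, run the stage of Lemma 7 with
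$$(K,b,\ell)=(K_i,b_i,\ell_{i-1})$$
and the first subroutine of Lemma 8. This produces a label $s\in\mathbb Z_{K_0}$.

A final stage then runs forever. It has *waiting* states $(v,s)$ and *finished* states $(s,j)$, where $0\le j<J$, and it begins in a waiting state. Each instruction adds a uniformly random element of $\mathbb Z_{K_0}$ to $s$, in either kind of state. When this takes a waiting state to $s=0$, the machine calls the second subroutine of Lemma 8 and moves to the finished state $(0,j)$, where $j$ is the output. Finished states do not store $v$, which the decoder already knows.

*Decoding.* From a finished state, the decoder reads $j$ and subtracts the shifts of the final stage from $s$. Applying Lemma 7(i) repeatedly, it recovers the sets $\mathcal S_1,\ldots,\mathcal S_L$ of the earlier stages. Let $\hat q$ be the midpoint of the smallest interval containing
$$[0,\ell_0]\cap\mathcal S_1\cap\cdots\cap\mathcal S_L, \tag{11}$$
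or 0 if this set is empty. The answer is
$$\hat y=(j+\hat q-v/k)/\sigma.$$
It does not change once the machine is finished. The lengths of the first $L$ stages depend only on the instructions, and the final wait is geometric with parameter $1/K_0$. Hence the procedure settles.

*Probability of error.* Fix $y\in[0,\alpha]$. As $v$ varies, $u$ takes $k$ equally spaced values modulo 1. Therefore, with probability at least $1-\epsilon+1/k$,
$$1/k\le u\le1-\epsilon+3/k.$$
Condition on such an offset. Lemma 8 applies, so $q\in[0,\ell_0]$. Except with probability $9L/k^2+\delta^2=o(1/k)$, the event of Lemma 7(ii) holds in every stage and $j=\lfloor z\rfloor$.

In that case, induction on $i$ shows that $[0,\ell_0]\cap\mathcal S_1\cap\cdots\cap\mathcal S_i$ contains $q$ and lies in an interval of length $\ell_i$. Applying this to (11),
$$|\hat y-y|=\frac{|\hat q-u|}\sigma\le\frac{\ell_*/2+\delta^2}\sigma\le\delta\left(1-\frac1k\right)+\delta^2<\delta.$$
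The final answer is thus wrong with probability at most $\epsilon-1/k+o(1/k)<\epsilon$, uniformly in $y$. By Lemma 6, it remains only to count the states.

*Number of states.* In stage $i$,
$$\frac{2k^8K_i}{\ell_{i-1}}=\frac{2k^8\kappa^{L-i+1}}{b_i\ell_L}=O\left(\frac{k^7}{\sigma\delta}\right)=O\left(\frac{k^{13}}{\sqrt\delta}\right).$$
There are $L\le k$ such stages and $k$ offsets. The waiting states and their subroutines add at most $k(K_0+w)$ states. Hence the number of states other than the finished ones is
$$O\left(\frac{k^{19}}{\sqrt\delta}+k^6w\right)=O\left(\frac{k^{19}}{\sqrt\delta}+\frac\alpha{k^2\delta}\right).$$
By (10), the number of finished states is
$$K_0J\le K_0(\sigma\alpha+2)=(1-\epsilon+o(1))\frac\alpha{2\delta}+O\left(\frac{k^6}{\sqrt\delta}\right).$$
Adding the two counts proves (2), and completes the proof of Theorem 1. □

## V. Discussion

On every fixed interval, Theorem 1 shows that a time-invariant machine can put almost all of its states to use, provided that the decoder knows its coins. The Gaussian counter remains the basic component, but it serves a different purpose. Its standard deviation is far larger than $\delta$. We use the fact that its mean is linear in the log-odds up to a negligible error, and average many calls in a register that shares one copy of the counter for each offset, stage, and timer value.

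Two gaps remain. First, the bounds for testing differ by a factor of order $\sqrt{\log(1/\delta)}$. It arises in passing from $\ell_2$ to $\ell_1$, and we do not know whether the logarithm in Theorem 2 is needed. Second, when $\alpha$ is between $2\delta$ and roughly $\sqrt\delta$, Theorem 1 determines the number of states only up to a polylogarithmic factor.

Finally, as in [7], our guarantees concern the long run. Lemma 6 separates several time scales without regard to the number of samples. It would be useful to know how many samples are needed before the savings from public coins appear.

## References

[1] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Transactions on Information Theory*, vol. 66, no. 12, 2020.

[2] T. Berg, O. Ordentlich, and O. Shayevitz, "Deterministic finite-memory bias estimation," in *Conference on Learning Theory*, 2021. arXiv:2206.09390.

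[3] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[4] J. Černý, "Poznámka k homogénnym experimentom s konečnými automatmi," *Matematicko-fyzikálny časopis*, vol. 14, no. 3, pp. 208–216, 1964.

[5] T. M. Cover, "Hypothesis testing with finite statistics," *The Annals of Mathematical Statistics*, vol. 40, pp. 828–835, 1969.

[6] M. E. Hellman and T. M. Cover, "Learning with finite memory," *The Annals of Mathematical Statistics*, vol. 41, pp. 765–782, 1970.

[7] A. Jain and H. Tyagi, "Effective memory shrinkage in estimation," in *IEEE International Symposium on Information Theory*, 2018, pp. 1071–1075.

[8] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Transactions on Information Theory*, vol. 32, no. 6, pp. 733–742, 1986.

[9] Z. Lyu and Z. Huang, "Optimal sample complexity for streaming entropy estimation," arXiv:2612.32352, 2026.

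[10] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.
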